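\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1.}\ \ignorespaces}{\hfill$\square$\par}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{Near-Optimality of Average Predictor Feedback for Single-Input Switched Linear Systems with Long Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study single-input switched linear systems with a constant input delay $D$ and a switching signal whose future is unknown. The predictor feedback of an average system is known to stabilize such a plant if all modes are close to the average. We replace closeness by a condition that is nearly necessary. Suppose that the average system is a controllable convex combination of the modes, and that either switching is arbitrary or the average system is itself a mode. We prove that if any causal controller, even a nonlinear one that measures the mode, achieves decay rate $\gamma$, then average predictor feedback achieves rate $\gamma-c\ln D/D$, for $D\ge2$ and for any gain whose nominal decay rate exceeds $\gamma$. The constant $c$ depends only on the dimension and on bounds for the plant data, the rate, the nominal closed loop, and the inverse controllability matrix. For a fixed gain, the order $\ln D/D$ cannot be improved. The result follows from a sufficient condition and a necessary condition, both stated in terms of the open-loop response to the mode mismatch. The sufficient condition contains the known theorem, with a threshold that does not depend on the dwell time. For any dwell time and any controllable convex average, we also show that a common positive decay rate is achievable for all delays if and only if the open-loop dynamics are exponentially stable on the subspace generated by the mismatch.
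\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Many plants change their dynamics abruptly and respond to commands only after a lag. A vehicle alternates between throttle and brake, and both act with delay \citep{Ioannou}. A loop closed over a network is subject to scheduling and to transmission times \citep{Donkers}. Without switching, an input delay of any length is compensated by feeding back a prediction of the state \citep{Manitius,Artstein}. With switching, the state one delay ahead depends on modes that have not yet been selected. One therefore has to ask which plants can be stabilized at all, and how much is lost by predicting with a fixed model.

Stability conditions for delayed switched systems that constrain the delay or the dwell time are given in \cite{Vu} and \cite{Mazenc}, while the predictor of \cite{Lin} needs the future switching signal. Our starting point is \cite{KBB}. Building on an idea of \cite{Kong} for stochastic delays, that paper applies the predictor feedback of an average system $(\bar A,\bar B)$. Its Theorem~1 gives exponential stability when every mode lies within a distance $\epsilon^*$ of $(\bar A,\bar B)$, and its estimate of $\epsilon^*$ tends to zero as the delay grows or the dwell time shrinks. Subsequent designs average the predictors of the individual modes \citep{KBa} or exploit a known dwell time \citep{KBb}. Both again require small differences among the modes. These three papers regard such a requirement as inherent, but their theorems are sufficient conditions for particular controllers. The different problem of state-dependent switching is treated in \cite{KBB26}. Sufficient conditions for robustness of predictors to plant uncertainty appear in \cite{Karafyllis} and \cite{Ponomarev}. Without delay, robust stabilizability has been studied through invariant subspaces \citep{Willems}, and it has been characterized for discrete-time switched systems by matrix inequalities \citep{Lima}. We know of no earlier comparison of average predictor feedback with all causal controllers.

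In this paper we keep the plant, the control law, and the stability estimate of \cite{KBB}, and we change the hypothesis. The quantity that matters is the size $S(t)$ of the mode mismatch after the open-loop switched dynamics have acted on it for a time $t\le D$. We give a sufficient condition in terms of $S$ and its analogue for the average system. It covers the close-mode case and also plants whose modes are far apart. We then prove a converse for single-input plants with a controllable convex average: no causal controller achieves decay rate $\gamma$ unless $e^{\gamma t}S(t)$ is bounded on $[0,D]$ by a polynomial that is uniform over bounded classes of plants. Suppose, in addition, that switching is arbitrary or that the average system is one of the modes. The two conditions then show that average predictor feedback, with a sufficiently fast nominal gain, loses at most $O(\ln D/D)$ in decay rate against any causal controller. The converse also identifies the plants, in the class to which it applies, that admit one positive decay rate for all delays.

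Section~\ref{sec2} describes the plant and the controllers. Section~\ref{sec3} contains the results and their proofs. Section~\ref{sec4} works out three examples, and Section~\ref{sec5} lists what remains open.

\section{Problem Formulation and Control Laws}\label{sec2}

\subsection{Switched Plant with Delayed Input}
The plant is
\begin{equation}\label{plant}
\dot X(t)=A_{\sigma(t)}X(t)+B_{\sigma(t)}U(t-D),
\end{equation}
with $X\in\R^q$, $U\in\R$, $D>0$, and initial input in $L^2(-D,0)$. The signal $\sigma:[0,\infty)\to L=\{0,\dots,l\}$ is right-continuous and piecewise constant, with finitely many switches on bounded intervals. We write $\Sigma$ for the set of such signals whose switching instants are at least $\tau_d\ge0$ apart. The value $\tau_d=0$ means arbitrary switching. The transition matrix of $\dot x=A_{\sigma(t)}x$ is $\Phi_\sigma(t,s)$, and $|\cdot|$ is the Euclidean norm or its induced norm. The size of the full state is
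\begin{equation}
\Omega(t)=|X(t)|+\Big(\int_{t-D}^tU(\theta)^2d\theta\Big)^{1/2}.
\end{equation}

\subsection{Average Predictor Feedback}
Given a pair $(\bar A,\bar B)$ and a gain $\bar K$, the law of \cite{KBB} is
\begin{align}
U(t)&=\bar K\bar P(t),\label{law}\\
\bar P(t)&=e^{\bar AD}X(t)+\int_{t-D}^te^{\bar A(t-\theta)}\bar BU(\theta)d\theta.\label{pred}
\end{align}
It uses no information about $\sigma$. Put $H=\bar A+\bar B\bar K$ and
\begin{equation}
J_K=\begin{bmatrix}I\\ \bar K\end{bmatrix},\qquad
g(\xi)=\int_0^\infty e^{\xi t}\big|J_Ke^{Ht}\big|dt.
\end{equation}
Thus $g(\xi)$ is finite exactly when $H+\xi I$ is Hurwitz. The mismatch of mode $i$ is the $q\times(q+1)$ matrix $\Delta_i=[A_i-\bar A,\ B_i-\bar B]$. Its open-loop responses are measured by
\begin{align}
S(t)&=\max_{i\in L}\sup_{\sigma\in\Sigma}|\Phi_\sigma(t,0)\Delta_i|,\\
\bar S(t)&=\max_{i\in L}|e^{\bar At}\Delta_i|.
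\end{align}

\subsection{Causal Controllers}
A \emph{causal controller} assigns to each initial condition a family of inputs $U_\sigma\in L^2_{\rm loc}[0,\infty)$, $\sigma\in\Sigma$, such that $U_\sigma=U_{\sigma'}$ on $[0,t)$ whenever $\sigma=\sigma'$ on $[0,t)$. For each finite sequence of modes, $U_\sigma$ is required to be a Borel function of the switching instants. Such a controller may be nonlinear, time-varying, and of infinite memory. It may use all the plant matrices, the dwell time, and the whole past of the state and of the mode.

A controller \emph{achieves rate} $\xi\in\R$ if there is $\rho>0$ such that
\begin{equation}\label{rate}
\Omega(t)\le\rho\,\Omega(0)e^{-\xi t},\qquad t\ge0,
\end{equation}
for all initial conditions and all $\sigma\in\Sigma$. For $\xi>0$, this is the exponential stability estimate of \cite{KBB}. No bound is placed on $\rho$.

\section{Stability and Near-Optimality under Average Predictor Feedback}\label{sec3}

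\subsection{Main Results}
The following assumption admits the element-wise mean proposed in \cite{KBB}, under the controllability hypothesis made there.

\begin{assumption}\label{as}
There are weights $p_i\ge0$ with sum one such that $(\bar A,\bar B)=\sum_ip_i(A_i,B_i)$, and the matrix $\mathcal C=[\bar B,\bar A\bar B,\dots,\bar A^{q-1}\bar B]$ is invertible. We denote by $M\ge1$ any common upper bound for $|\mathcal C^{-1}|$, $\tau_d$, and all $|A_i|$, $|B_i|$.
\end{assumption}

\begin{theorem}\label{th1}
Let Assumption~\ref{as} hold, let $D\ge2$, and suppose that $\tau_d=0$ or that $(\bar A,\bar B)$ is one of the modes. Let $0<\gamma\le M$, and let $\bar K$ be any gain with $g(\gamma)\le M$. If some causal controller achieves rate $\gamma$ for (\ref{plant}), then (\ref{law}) achieves the rate
\begin{equation}\label{loss}
\xi=\gamma-c\,\frac{\ln D}{D},
\end{equation}
where $c$ depends only on $q$ and $M$.
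\end{theorem}

Theorem~\ref{th1} is a consequence of the following two conditions.

\begin{theorem}\label{th2}
Let $D>0$ and $\tau_d\ge0$.

(a) For any $\bar A$, $\bar B$, $\bar K$, the law (\ref{law}) achieves rate $\xi$ if $g(\xi)<\infty$ and $\Gamma_1(\xi)+\Gamma_2(\xi)<1$, where
\begin{align}
\Gamma_1(\xi)&=g(\xi)e^{\xi D}\bar S(D)\Big(1+\int_0^De^{\xi t}S(t)dt\Big),\\
\Gamma_2(\xi)&=\int_0^D\!\!\int_{D-t}^De^{\xi(t+s)}S(t)\bar S(s)\,ds\,dt.
\end{align}

(b) Let Assumption~\ref{as} hold and let $0\le\gamma\le M$. If some causal controller achieves rate $\gamma$, then
\begin{equation}\label{nec}
S(t)\le C(1+t)^Ne^{-\gamma t},\qquad0\le t\le D,
\end{equation}
where $N$ depends only on $q$, and $C$ only on $q$ and $M$.
\end{theorem}

\begin{remark}
Part (a) contains Theorem~1 of \cite{KBB}. Indeed, with $\epsilon=\max_i\{|A_i-\bar A|,|B_i-\bar B|\}$, both $S(t)$ and $\bar S(t)$ are at most $\sqrt2\,\epsilon\,e^{(|\bar A|+\epsilon)t}$. If $H$ is Hurwitz, fix $\xi>0$ with $g(\xi)<\infty$. Then $\Gamma_1+\Gamma_2<1$ for all $\epsilon$ below a threshold that does not depend on $\tau_d$. Small $\epsilon$ is not needed, however. Each term of $\Gamma_1+\Gamma_2$ has a factor $S$ or $\bar S$ evaluated at a time of at least $D/2$, so a large mismatch is harmless if it has died out by then.
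\end{remark}

\begin{remark}
The constants $c$ and $C$ do not depend on $D$, on the number of modes, or on the overshoot $\rho$ of the competing controller. The plant may therefore vary with $D$. In particular, the results cover mismatches that are exponentially small in $D$ in some directions and of order one in others. Given $q$, $M$, and $\gamma$, there is $D_0$ such that, for $D\ge D_0$ and under the hypotheses of Theorem~\ref{th1}, the law (\ref{law}) exponentially stabilizes every plant that any causal controller stabilizes at rate $\gamma$.
\end{remark}

To state the last result, let $\mathcal V$ be the span of the columns of $\bar A^k\Delta_i$, for $0\le k<q$ and $i\in L$. It is invariant under $\bar A$ and contains the range of $A_i-\bar A$, so it is invariant under every $A_i$. Define
\begin{equation}
\Lambda=\limsup_{t\to\infty}\frac1t\ln\sup_{\sigma\in\Sigma}\ \sup_{x\in\mathcal V,\,|x|\le1}|\Phi_\sigma(t,0)x|,
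\end{equation}
with $\Lambda=-\infty$ if $\mathcal V=\{0\}$.

\begin{theorem}\label{th3}
Let Assumption~\ref{as} hold, with any $\tau_d\ge0$.

(a) If $0<\xi<-\Lambda$, there is a gain $\bar K$, independent of $D$, with which (\ref{law}) achieves rate $\xi$ for every $D>0$.

(b) If $\gamma\ge0$ and $\gamma>-\Lambda$, then, for all sufficiently large $D$, no causal controller achieves rate $\gamma$.

Hence a common positive rate is achievable for all delays if and only if $\Lambda<0$.
\end{theorem}

\subsection{Proof of Theorem \ref{th2}(a)}
Fix $\sigma\in\Sigma$. Let $Z(t)\in\R^{q+1}$ be the column formed by $X(t)$ and $U(t-D)$, and let $J=[I,\ 0]^T$. The plant reads
\begin{equation}\label{pert}
\dot X(t)=\bar AX(t)+\bar BU(t-D)+\Delta_{\sigma(t)}Z(t).
\end{equation}
We use three Volterra operators $Z\mapsto\int_0^tk(t,s)Z(s)ds$, with kernels
\begin{align*}
\mathcal G:&\quad Je^{\bar A(t-s)}\Delta_{\sigma(s)},&&t-s\le D,\\
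\mathcal R:&\quad J\Phi_\sigma(t,s)\Delta_{\sigma(s)},&&t-s\le D,\\
\mathcal H:&\quad J_Ke^{H(t-s-D)}e^{\bar AD}\Delta_{\sigma(s)},&&t-s>D.
\end{align*}
Each kernel is zero outside the indicated range. In this subsection $\|Z\|$ is the $L^2(0,T)$ norm of $e^{\xi t}Z(t)$, for an arbitrary $T>0$. By Young's inequality, an operator with $|k(t,s)|\le k_0(t-s)$ has norm at most $\int_0^\infty e^{\xi r}k_0(r)dr$. Since $\Sigma$ is invariant under left shifts, $|\Phi_\sigma(t,s)\Delta_i|\le S(t-s)$.

\begin{lemma}\label{l1}(Closed-loop integral equation.)
Under (\ref{law}) we have $Z=Z^0+\mathcal GZ+\mathcal HZ$, where $Z^0$ is the value that $Z$ takes, for the same initial condition, when the last term of (\ref{pert}) is deleted.
\end{lemma}
\begin{proof}
For $t<D$ this is variation of constants in (\ref{pert}). Differentiating (\ref{pred}), as in the reduction of \cite{Artstein}, gives
\begin{equation}\label{Pdot}
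\dot{\bar P}(t)=H\bar P(t)+e^{\bar AD}\Delta_{\sigma(t)}Z(t).
\end{equation}
For $t\ge D$, integration of (\ref{pert}) over $[t-D,t]$ gives
\begin{equation}\label{ZP}
Z(t)=J_K\bar P(t-D)+(\mathcal GZ)(t).
\end{equation}
Substituting the solution of (\ref{Pdot}) proves the claim, with $Z^0(t)=J_Ke^{H(t-D)}\bar P(0)$ for $t\ge D$.
\end{proof}

The operator $\mathcal G$ is not small when the modes are far apart. The next lemma shows that $I+\mathcal R$ inverts $I-\mathcal G$ exactly over lags up to $D$.

\begin{lemma}\label{l2}(Cancellation over one delay.)
The operator $\mathcal E=I-(I+\mathcal R)(I-\mathcal G)$ has norm at most $\Gamma_2(\xi)$.
\end{lemma}
\begin{proof}
We have $\mathcal E=\mathcal G-\mathcal R+\mathcal R\mathcal G$ and $\Delta_iJ=A_i-\bar A$. The identity
\begin{multline*}
\int_s^t\Phi_\sigma(t,r)(A_{\sigma(r)}-\bar A)e^{\bar A(r-s)}dr\\
=\Phi_\sigma(t,s)-e^{\bar A(t-s)}
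\end{multline*}
shows that the kernel of $\mathcal E$ vanishes for $t-s\le D$. For $t-s>D$ only $\mathcal R\mathcal G$ contributes. Its kernel is bounded by the integral of $S(t-r)\bar S(r-s)$ over those $r$ for which both arguments lie in $[0,D]$. Young's inequality gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}(a)]
By Lemma~\ref{l1},
\[
Z=(I+\mathcal R)Z^0+(I+\mathcal R)\mathcal HZ+\mathcal EZ.
\]
The norms of $\mathcal R$ and $\mathcal H$ are at most $\int_0^De^{\xi t}S(t)dt$ and $g(\xi)e^{\xi D}\bar S(D)$, respectively. With Lemma~\ref{l2} we obtain
\[
(1-\Gamma_1-\Gamma_2)\|Z\|\le\|(I+\mathcal R)Z^0\|.
\]
Since $H+\xi I$ is Hurwitz, the right side is at most a constant times $\Omega(0)$, uniformly in $T$ and $\sigma$. So $e^{\xi t}Z$ has $L^2(0,\infty)$ norm at most a constant times $\Omega(0)$. This gives the part of (\ref{rate}) that concerns $U$. By (\ref{plant}), both $e^{\xi t}X$ and its derivative obey the same kind of $L^2$ bound. This bounds $\sup_te^{\xi t}|X(t)|$ and completes (\ref{rate}).
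\end{proof}

\subsection{Proof of Theorem \ref{th2}(b)}
The proof has two steps. First, a scalar input can be recovered from any nonzero component of the mismatch that it excites. This forces the cost of cancelling a mismatch after the delay to be moderate (Lemmas~\ref{l4} and~\ref{l5}). Second, a state that can be cancelled at moderate cost after the delay cannot have grown much in the meantime (Lemmas~\ref{l6} and~\ref{l7}).

\emph{Normalization.} Replace $X(t)$ by $e^{\gamma t}X(t)$ and put $u(t)=e^{\gamma t}U(t-D)$. This adds $\gamma I$ to $\bar A$ and to each $A_i$, leaves $\Delta_i$ unchanged, and multiplies $\mathcal C$ by a bounded unit triangular matrix. After enlarging $M$, we may thus assume $\gamma=0$. Below, $C$ denotes constants that depend only on $q$ and $M$, and $N$ denotes exponents that depend only on $q$. Put
\[
h=M\ge\max\{1,\tau_d\},\quad h_1=(2q+7)h,\quad m=2q+3.
\]
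We assume $D\ge2h_1$, since otherwise (\ref{nec}) is trivial. We fix $\delta\in(0,1]$ and put $\delta'=\delta/(2q+2)$. Any interval of length $\delta$ contains a point at distance at least $\delta'$ from $q$ given numbers.

\emph{Words.} A word $w$ is a switching signal of finite duration $|w|$ whose constant pieces all last at least $\tau_d$. The empty word is allowed. We write $\Phi_w$ for its transition matrix, $wv$ for concatenation, and $j^r$ for mode $j$ held for time $r$. Let $\Sigma_0\subset\Sigma$ consist of the signals with no switch before $\tau_d$. A word followed by a signal in $\Sigma_0$ is again in $\Sigma_0$.

Each $\sigma\in\Sigma_0$ can be cut into words of durations in $[h,3h]$. To do so, cut at a switching instant in $[h,3h]$ if there is one, cut at $2h$ otherwise, and repeat on the remainder. We call these instants, together with $0$, the \emph{cut points} of $\sigma$.

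\emph{Policies.} A policy from $x\in\R^q$ is a family $u=(u_\sigma)_{\sigma\in\Sigma_0}$ in $L^2_{\rm loc}[0,\infty)$, Borel in the switching instants, with two properties.
\begin{itemize}
\item[(P1)] If $t\ge0$ and $\sigma=\sigma'$ on $[0,t)$, then $u_\sigma=u_{\sigma'}$ on $[0,t+D)$.
\item[(P2)] The solutions of $\dot X=A_\sigma X+B_\sigma u_\sigma$, $X(0)=x$, and the $L^2(t,t+1)$ norms of $u_\sigma$, are bounded uniformly in $t$ and $\sigma$.
\end{itemize}
By (P1), the state at the end of a word $w$ is well defined, and we denote it by $X(w)$. The assumed controller supplies a policy from any $x$ with any prescribed $L^2$ input on $[0,D)$. A policy is \emph{idle} if it vanishes on $[0,D-h_1)$.

\emph{Cost.} Let $\mathcal T$ be the set of smooth functions with compact support in $(0,1)$ whose derivatives of orders $0,\dots,m$ are bounded by one. For $\kappa\ge0$ define
\begin{equation}
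[f]_\kappa=\sup_{t\ge0,\ \phi\in\mathcal T}e^{-\kappa t}\Big|\int_0^1f(t+s)\phi(s)ds\Big|
\end{equation}
and $[u]_\kappa=\sup_\sigma[u_\sigma]_\kappa$. The latter is finite by (P2), and it is positive unless $u=0$. Finally, let
\begin{equation}
\nu(x)=\inf\{[u]_{2\delta}:u\text{ is an idle policy from }x\}.
\end{equation}
Linear combinations of idle policies are idle policies, so $\nu$ is a finite seminorm on $\R^q$.

\begin{lemma}\label{l3}(Extrapolation.)
If $|A|\le M$, $x\in\R^q$, and $G$ is a matrix with $q$ columns, then
\[
|GAx|+\max_{0\le r\le h}|Ge^{Ar}x|\le C\max_{h\le r\le h+1}|Ge^{Ar}x|.
\]
\end{lemma}
\begin{proof}
It suffices to treat a row $G$. By the Cayley--Hamilton theorem, $f(r)=Ge^{Ar}x$ solves a monic linear equation of order $q$ whose coefficients are bounded by $C$. Such coefficients and unit Cauchy data at $r=0$ form a compact set, on which $\max_{[h,h+1]}|f|$ is continuous and positive. So this maximum controls the Cauchy data, and hence $f$ and $f'$ on $[0,h]$.
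\end{proof}

\begin{lemma}\label{l4}(Inversion of a scalar differential operator.)
Let $n\ne0$ be a real polynomial of degree at most $q$, and let $|n|$ be the largest modulus of its coefficients. There is $\kappa\in[\delta,2\delta]$ with the following property. Let $f:\R\to\R$ vanish on $(-\infty,0)$ and have bounded $L^2$ norms on unit intervals. Suppose that on each interval $(t,t+1)$, $t\in\R$, there are functions $f_k$ such that, in the sense of distributions,
\begin{equation}\label{local}
n(\partial)f=\sum_{k=0}^{q+1}\partial^kf_k,\qquad|f_k|\le\beta e^{\kappa t}.
\end{equation}
Then $|n|\,[f]_\kappa\le C\delta^{-q-2}\beta$.
\end{lemma}
\begin{proof}
Choose $\kappa$ at distance at least $\delta'$ from the real parts of the roots of $n$. For $z=\kappa-\mathrm i\omega$ and each root $r$,
\[
1+|r|\le1+|z|+|z-r|\le C\delta^{-1}(1+|\omega|)|z-r|.
\]
Also, $|n|$ is at most the modulus of the leading coefficient times $\prod(1+|r|)$. These two facts bound $1/n(z)$. Each derivative in $\omega$ costs a factor $C/\delta$, because $|z-r|\ge\delta'$. Thus, for $j\le2$,
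\begin{equation}\label{symbol}
\Big|\partial_\omega^j\frac1{n(\kappa-\mathrm i\omega)}\Big|\le\frac{C(1+|\omega|)^q}{\delta^{q+2}|n|}.
\end{equation}

Let $\phi\in\mathcal T$ and $\phi_1(s)=e^{\kappa s}\phi(s)$. The Fourier transform $\hat\phi_1$ and its first two derivatives are bounded by $C(1+|\omega|)^{-m}$. Define the Schwartz function $\psi$ by $\hat\psi(\omega)=\hat\phi_1(\omega)/n(\kappa-\mathrm i\omega)$, and put $\varphi(s)=e^{-\kappa s}\psi(s)$. Then $n(-\partial)\varphi=\phi$. For $k\le q+1$ we have $k+q-m\le-2$, so (\ref{symbol}) and Fourier inversion yield
\begin{equation}\label{test}
|\varphi^{(k)}(s)|\le\frac{Ce^{-\kappa s}}{\delta^{q+2}|n|(1+s^2)}.
\end{equation}
Take a smooth partition of unity $\eta_j=\eta_0(\cdot-j/2)$, $j\in\mathbb Z$, with $\eta_0$ supported in $(0,1)$. Then
\[
\int f(t+s)\phi(s)ds=\sum_j\int f(t+s)\,n(-\partial)(\eta_j\varphi)(s)ds,
\]
and the series converges absolutely by (\ref{test}) and the assumptions on $f$. By (\ref{local}) and (\ref{test}), its $j$th term is at most $C\beta e^{\kappa t}\delta^{-q-2}|n|^{-1}(1+j^2)^{-1}$ in modulus. Summation proves the claim.
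\end{proof}

\begin{lemma}\label{l5}(Cost of cancelling a mismatch.)
For $i\in L$ and $z\in\R^{q+1}$, we have $\nu(\Delta_iz)\le C\delta^{-q-2}|z|$.
\end{lemma}
\begin{proof}
By the Hahn--Banach theorem there is a row $\ell$ with $\ell\Delta_iz=\nu(\Delta_iz)$ and $|\ell x|\le\nu(x)$ for all $x$. It suffices to show that $|\ell\Delta_i|\le C\delta^{-q-2}$, and we may assume $\ell\Delta_i\ne0$. Let $\chi(s)$ and $R(s)$ be the determinant and the adjugate of $sI-\bar A$, and set
\begin{equation}
n(s)=\ell(A_i-\bar A)R(s)\bar B+\ell(B_i-\bar B)\chi(s).
\end{equation}
The coefficient of $s^q$ is $\ell(B_i-\bar B)$. The coefficient vectors of $R(s)\bar B$ form the product of $\mathcal C$ with a bounded unit triangular matrix. Since $|\mathcal C^{-1}|\le M$, it follows that
\begin{equation}\label{ctrb}
|\ell\Delta_i|\le C|n|.
\end{equation}
Let $\kappa$ be given by Lemma~\ref{l4} for this $n$. Let $u$ be a policy that equals the indicator function of $[2h,3h]$ on $[0,D)$, and extend it by zero to negative times. Then $0<[u]_\kappa<\infty$. We show that every $u_\sigma$ satisfies (\ref{local}) with $\beta=C[u]_\kappa$. This is trivial for $t<h$, so fix $\sigma\in\Sigma_0$ and $t\ge h$.

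\emph{Step 1: comparison of continuations.} Let $T$ be the last cut point of $\sigma$ with $T\le t-h$, and let $w$ be the restriction of $\sigma$ to $[0,T)$. By (P1), all signals that begin with $w$ receive the input $u_\sigma$ on $[0,T+D)$. Hence the functions $X_j(s)=X(wj^{s-T})$, $j\in L$, satisfy
\begin{equation}\label{branch}
\dot X_j=A_jX_j+B_ju_\sigma\quad\text{on }(t,t+1).
\end{equation}
Fix $s\in(t,t+1)$ and $j,k\in L$. Let $v$ be a concatenation of at most $q+1$ constant pieces with durations in $[h,h+1]$. The words $w_1=wj^{s-T}v$ and $w_2=wk^{s-T}v$ have a common duration $T'\le T+h_1$, and
\[
X(w_1)-X(w_2)=\Phi_v\big(X_j(s)-X_k(s)\big).
\]
The family
\[
\hat u_{\sigma'}(r)=u_{w_1\sigma'}(T'+r)-u_{w_2\sigma'}(T'+r),\quad\sigma'\in\Sigma_0,
\]
is a policy from this difference. It is idle, since it vanishes for $r<T+D-T'$. As $\kappa\le2\delta$, we have $[\hat u]_{2\delta}\le2e^{\kappa T'}[u]_\kappa$. Therefore
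\[
\big|\ell\Phi_v\big(X_j(s)-X_k(s)\big)\big|\le Ce^{\kappa t}[u]_\kappa.
\]
Now apply Lemma~\ref{l3} to the duration of each piece of $v$ in turn. For every product $W$ of at most $q+1$ matrices from $\{A_0,\dots,A_l\}$, including $W=I$, we get
\begin{equation}\label{words}
\big|\ell W\big(X_j(s)-X_k(s)\big)\big|\le Ce^{\kappa t}[u]_\kappa.
\end{equation}
By convexity, $\bar A$ may also appear as a factor of $W$.

\emph{Step 2: elimination of the state.} Put $\hat X=\sum_jp_jX_j$, $d_j=X_j-\hat X$, and $y=\sum_jp_jA_jd_j$. From (\ref{branch}),
\begin{align*}
\dot{\hat X}&=\bar A\hat X+\bar Bu_\sigma+y,\\
\dot d_i-A_id_i+y&=(A_i-\bar A)\hat X+(B_i-\bar B)u_\sigma.
\end{align*}
The first equation gives $\chi(\partial)\hat X=R(\partial)(\bar Bu_\sigma+y)$. Applying $\chi(\partial)\ell$ to the second, we find
\begin{multline}\label{elim}
n(\partial)u_\sigma=\chi(\partial)\ell\big(\dot d_i-A_id_i+y\big)\\
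-\ell(A_i-\bar A)R(\partial)y.
\end{multline}
Each $d_j$ is a convex combination of the differences $X_j-X_k$. The coefficients of $R$ are polynomials in $\bar A$ of degree at most $q-1$, with bounded coefficients. So (\ref{words}) shows that (\ref{elim}) has the form (\ref{local}) with $\beta=C[u]_\kappa$.

Lemma~\ref{l4} and the supremum over $\sigma$ now give $|n|[u]_\kappa\le C\delta^{-q-2}[u]_\kappa$. Dividing by $[u]_\kappa$ and using (\ref{ctrb}) finishes the proof.
\end{proof}

The next lemma concerns matrix products only. We use two classical facts.
\begin{itemize}
\item Let finitely many real matrices $F_a$, not all zero, have no common invariant subspace other than $\{0\}$ and $\R^q$. Then their joint spectral radius $\varrho$ is positive, and some norm satisfies $\max_a|F_ax|_*=\varrho|x|_*$ for all $x$ \citep{Barabanov,Wirth}.
\item For any norm on $\R^q$ there is a positive definite $Q$ with $|Qx|\le|x|_*\le\sqrt q\,|Qx|$ \citep{John}.
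\end{itemize}
Bounding the eccentricity of a Barabanov norm by a degree of irreducibility follows \cite{Kozyakin}. A polynomial bound on products that is uniform over bounded families was conjectured in \cite{Epperlein} and proved in \cite{Colbrook}. We need a related estimate, with any exponent, that also allows weights below the growth rate of the family.

Let $\mathcal A$ be a finite alphabet and let $\mu\ge1$. Each letter $a$ has a duration $|a|\in[1,\mu]$ and a $q\times q$ matrix $F_a$ with $|F_a|\le\mu$. Durations add along strings. For a bounded function $Y$ from strings to $\R^q$ and for $\kappa\ge0$, let
\[
\|Y\|_\kappa=\sup_we^{-\kappa|w|}|Y(w)|.
\]
Let $\mathcal D_\kappa(Y)$ be the larger of $|Y(\emptyset)|$ and
\[
\sup_{w,a}e^{-\kappa|wa|}|Y(wa)-F_aY(w)|.
\]

\begin{lemma}\label{l6}(Uniform dichotomy.)
For each $\varepsilon\in(0,1]$ there is a set $\Xi$ of at most $q$ real numbers such that
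\[
\|Y\|_\kappa\le C_\mu\varepsilon^{-N}\mathcal D_\kappa(Y)
\]
for all bounded $Y$ and all $\kappa\ge0$ at distance at least $\varepsilon$ from $\Xi$. Here $C_\mu$ depends only on $q$ and $\mu$, and $N$ only on $q$.
\end{lemma}
\begin{proof}
We use induction on $q$. Let $b\ge1$ be a constant of the stated form that is valid in all lower dimensions, with $b=1$ if $q=1$. Put $\eta=1/(2\mu b^2)$ and $\mathcal D=\mathcal D_\kappa(Y)$.

\emph{Case 1: some orthogonal projection $\Pi\ne0,I$ satisfies $|(I-\Pi)F_a\Pi|\le\eta$ for all $a$.} Let $\Xi$ be the union of the sets that belong to the two diagonal blocks of the family. For $Y_1=\Pi Y$ and $Y_2=Y-Y_1$, the induction hypothesis gives
\begin{align*}
\|Y_1\|_\kappa&\le b(\mathcal D+\mu\|Y_2\|_\kappa),\\
\|Y_2\|_\kappa&\le b(\mathcal D+\eta\|Y_1\|_\kappa).
\end{align*}
Hence $\|Y_1\|_\kappa\le4\mu b^2\mathcal D$ and $\|Y_2\|_\kappa\le3b\mathcal D$.

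\emph{Case 2: there is no such projection.} The family then has no nontrivial invariant subspace. If all $F_a$ vanish, the claim is trivial. Otherwise, consider the joint spectral radius of $\{e^{-\lambda|a|}F_a\}$. Increasing $\lambda$ by $r>0$ multiplies it by a factor in $[e^{-\mu r},e^{-r}]$, so it equals one for some $\lambda$, and necessarily $\lambda\le\ln\mu$. Take $\Xi=\{\lambda\}$ and a norm with
\begin{equation}\label{bar}
\max_ae^{-\lambda|a|}|F_ax|_*=|x|_*.
\end{equation}
Let $t_1\le\dots\le t_q$ be the eigenvalues of the corresponding matrix $Q$. For $k<q$, let $\Pi$ project onto the first $k$ eigenvectors. A unit vector $x$ in the range of $\Pi$ satisfies
\[
t_{k+1}|(I-\Pi)F_ax|\le|F_ax|_*\le\mu^\mu\sqrt q\,t_k.
\]
Since Case 1 fails, $t_{k+1}/t_k\le\mu^\mu\sqrt q/\eta$. Thus $t_q/t_1$ is at most a constant times $b^{2(q-1)}$.

Let $V$ and $\mathcal D_*$ be $\|Y\|_\kappa$ and $\mathcal D$ computed in the norm $|\cdot|_*$. If $\kappa\ge\lambda+\varepsilon$, then (\ref{bar}) gives
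\[
e^{-\kappa|wa|}|Y(wa)|_*\le e^{-\varepsilon}V+\mathcal D_*
\]
for all $w$ and $a$, and also $|Y(\emptyset)|_*\le\mathcal D_*$. If $\kappa\le\lambda-\varepsilon$, choose for each $w$ a letter $a$ that attains the maximum in (\ref{bar}) at $x=Y(w)$. Then
\[
e^{\varepsilon-\kappa|w|}|Y(w)|_*\le e^{-\kappa|wa|}|F_aY(w)|_*\le V+\mathcal D_*.
\]
In both situations $V\le e^{-\varepsilon}V+\mathcal D_*$. As $V$ is finite, $V\le2\mathcal D_*/\varepsilon$. Returning to the Euclidean norm costs the factor $\sqrt q\,t_q/t_1$, which has the required form.
\end{proof}

The cost $[u]_{2\delta}$ controls the input only after smoothing, whereas a switch can respond to fast oscillations of the input. To deal with this, we average over small displacements of the switching instants.

\begin{lemma}\label{l7}(Bound on the free response.)
Let $w^*$ be a concatenation of words of durations in $[h,3h]$, with $|w^*|\le D-2h_1$. Then, for all $x\in\R^q$,
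\[
|\Phi_{w^*}x|\le C\delta^{-N}e^{5\delta|w^*|}\big(|x|+\nu(x)\big).
\]
\end{lemma}
\begin{proof}
We may assume that $w^*$ is not empty. Take its constituent words as the alphabet, with $F_a=\Phi_a$, so that $\mu\le C$. Let $u$ be an idle policy from $x$, and let $\theta\in(0,1]$. Let $\zeta_1,\zeta_2,\dots$ be independent random variables with a fixed smooth density compactly supported in $(0,1)$.

For a string $w=a_1\cdots a_k$, form a random word $\tilde w$ as follows. For each $j$ with $|a_1\cdots a_j|>|w^*|$, prolong the last piece of $a_j$ by $\theta\zeta_j$. Put $Y(w)=\mathbb E\,X(\tilde w)$. By (P2), $Y$ is bounded. Moreover, $Y(\emptyset)=x$, and $Y(w^*)=\Phi_{w^*}x$ because $u$ is idle.

Appending a letter $a$ to $w$ appends to $\tilde w$ a word $\tilde a$ that depends only on $\zeta_{k+1}$. We have
\begin{equation}\label{step}
X(\tilde w\tilde a)=\Phi_{\tilde a}X(\tilde w)+\int_0^{|\tilde a|}G(r)f(|\tilde w|+r)dr,
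\end{equation}
where $f$ is the applied input and the kernel $G$ depends only on $\tilde a$, with $|G|\le C$. By independence, the first term has mean $(\mathbb E\,\Phi_{\tilde a})Y(w)$, and $|\mathbb E\,\Phi_{\tilde a}-\Phi_a|\le C\theta$.

If $|w|\le|w^*|$, the integral in (\ref{step}) vanishes, since $|\tilde w\tilde a|\le D-h_1$. Otherwise $|\tilde w|=T+\theta\zeta_k$, where $T\le2|w|$. Both $T$ and the signal on $[0,T)$ are determined by $\zeta_1,\dots,\zeta_{k-1}$. By (P1), so is $f$ on $[0,T+D)$, and this interval contains all arguments of $f$ in (\ref{step}). The density of $\theta\zeta_k$ belongs to $C\theta^{-m-1}\mathcal T$. Averaging first over $\zeta_k$ therefore bounds the mean of the integral by $C\theta^{-m-1}e^{4\delta|w|}[u]_{2\delta}$. Consequently, for $\kappa\ge4\delta$,
\[
\mathcal D_\kappa(Y)\le|x|+C\theta\|Y\|_\kappa+C\theta^{-m-1}[u]_{2\delta}.
\]
Apply Lemma~\ref{l6} with $\varepsilon=\delta'$, and choose $\kappa\in[4\delta,5\delta]$ at distance at least $\delta'$ from $\Xi$. This gives $\|Y\|_\kappa\le C\delta^{-N}\mathcal D_\kappa(Y)$, with a constant that does not depend on $\theta$. Taking $\theta$ to be a sufficiently small multiple of $\delta^N$ absorbs the middle term. With a larger $N$, we obtain
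\[
\|Y\|_\kappa\le C\delta^{-N}\big(|x|+[u]_{2\delta}\big).
\]
Evaluate at $w^*$ and take the infimum over $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}(b)]
First let $\sigma\in\Sigma_0$ and $0\le t\le D+h+1$. Let $T$ be the last cut point with $T\le\min\{t,D-2h_1\}$, so that $t-T\le C$. Apply Lemma~\ref{l7} to the restriction of $\sigma$ to $[0,T)$, with $x=\Delta_iz$ and $\delta=1/(1+t)$. Together with Lemma~\ref{l5}, it gives
\begin{equation}\label{sig0}
|\Phi_\sigma(t,0)\Delta_i|\le C|\Phi_\sigma(T,0)\Delta_i|\le C(1+t)^N.
\end{equation}
Now let $t\le D$, and let $\sigma\in\Sigma$ leave its initial mode $j$ at a time $s<\tau_d$. The bound is trivial if $t\le s$. Otherwise $\Phi_\sigma(t,0)=Ge^{A_js}$ with $G=\Phi_\sigma(t,s)$. For $r\in[h,h+1]$, the matrix $Ge^{A_jr}$ is the transition matrix of a signal in $\Sigma_0$ over a time of at most $t+h+1$. Lemma~\ref{l3} thus extends (\ref{sig0}) to $\sigma$. Undoing the normalization gives (\ref{nec}).
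\end{proof}

\subsection{Proofs of Theorems \ref{th1} and \ref{th3}}

\begin{proof}[Proof of Theorem \ref{th1}]
If $(\bar A,\bar B)$ is a mode, then $e^{\bar At}$ is one of the matrices $\Phi_\sigma(t,0)$. If $\tau_d=0$, it is a limit of such matrices, by the Lie product formula. In either case $\bar S\le S$. By Theorem~\ref{th2}(b), both functions are at most $be^{-\gamma t}$ on $[0,D]$, with $b=C(1+D)^N$. For $\xi$ as in (\ref{loss}) we have $g(\xi)\le M$ and $e^{(\xi-\gamma)D}=D^{-c}$. Therefore
\begin{equation}\label{final}
\Gamma_1+\Gamma_2\le D^{-c}\Big(Mb(1+bD)+\tfrac12b^2D^2\Big).
\end{equation}
If $c$ is large enough in terms of $q$ and $M$, the right side is less than one for all $D\ge2$. Theorem~\ref{th2}(a) then applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
(a) If $\mathcal V=\R^q$, take $\bar K=0$. Otherwise, let the rows of $\Pi$ be an orthonormal basis of $\mathcal V^\perp$, and put $F=\Pi\bar A\Pi^T$. Then $\Pi\bar A=F\Pi$ and $\Pi\Delta_i=0$, and $(F,\Pi\bar B)$ is controllable. Choose $K_0$ such that $F+\Pi\bar BK_0+\xi I$ is Hurwitz, and set $\bar K=K_0\Pi$. By (\ref{Pdot}) and (\ref{ZP}),
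\[
\Pi\dot{\bar P}=(F+\Pi\bar BK_0)\Pi\bar P,\qquad\Pi X(t+D)=\Pi\bar P(t).
\]
Hence $U$ and $\Pi X$ decay at rate $\xi$. The component $X_1=X-\Pi^T\Pi X$ lies in $\mathcal V$ and satisfies $\dot X_1=A_\sigma X_1+f$. Here $f(t)\in\mathcal V$ is bounded by a constant times $|\Pi X(t)|+|U(t-D)|$. Since $\Lambda<-\xi$, variation of constants gives (\ref{rate}).

(b) Suppose that rate $\gamma$ is achievable for an unbounded set of delays, and take $M\ge\gamma$. Then (\ref{nec}) holds for all $t\ge0$. Let $\mathcal W$ be the subspace of those $x$ for which
\[
\sup_{\sigma\in\Sigma}|\Phi_\sigma(t,0)x|=O(t^Ne^{-\gamma t}),\qquad t\to\infty.
\]
It contains the columns of every $\Delta_i$. As in the proof of Theorem~\ref{th2}(b), replacing $\Sigma$ by $\Sigma_0$ does not change $\mathcal W$. Lemma~\ref{l3} with $G=\Phi_\sigma(t,0)$, $\sigma\in\Sigma_0$, shows that $\mathcal W$ is invariant under each $A_j$, and hence under $\bar A$. Thus $\mathcal V\subset\mathcal W$ and $\Lambda\le-\gamma$, a contradiction.
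\end{proof}

\section{Examples}\label{sec4}
The examples are solved analytically. Each has two modes, $\tau_d=0$, and equal weights.

\emph{Distant unstable modes.} Consider
\[
A_i=\begin{bmatrix}-a_i&b_i\\0&1\end{bmatrix},\qquad
B_i=\begin{bmatrix}0\\1+(-1)^i\alpha\end{bmatrix},
\]
with $1=a_0<a_1$, $b_0+b_1\ne0$, and $0\le\alpha\le1$. The average pair is controllable. The modes are at distance at least $(a_1-1)/2$ from it, which exceeds the threshold computed in \cite{KBB} once $D$ is large. The triangular form shows that $S(t)$ is bounded above and below by constant multiples of $e^{-t}+\alpha e^t$.

If $\alpha=0$, then $\mathcal V$ is the first coordinate axis and $\Lambda=-1$. By Theorem~\ref{th3}, each rate below $1$ is achieved by (\ref{law}) for all delays, however large $a_1$ and $|b_0-b_1|$ are.

Now let $\alpha=e^{-\beta D}$ with $\beta>0$ fixed. If $\beta<1$, then (\ref{nec}) excludes every causal controller for large $D$. If $\beta>1$, it shows that no controller exceeds the rate $\gamma_0+O(\ln D/D)$, where $\gamma_0=\min\{1,\beta-1\}$. In this case $e^{\gamma_0t}S(t)$ is bounded on $[0,D]$, uniformly in $D$. By the computation in (\ref{final}), the law (\ref{law}) with any fixed gain such that $g(1)<\infty$ achieves the rate $\gamma_0-O(\ln D/D)$.

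\emph{The loss $\ln D/D$ occurs.} Let
\[
A_0=A_1=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\quad
\bar B=\begin{bmatrix}0\\1\end{bmatrix},\quad
\bar K=-\begin{bmatrix}1&2\end{bmatrix},
\]
with $B_0=\bar B/2$ and $B_1=3\bar B/2$. Both eigenvalues of $H$ equal $-2$, so $g(1)<\infty$. The controller $U=0$ achieves every rate below $1$. In mode $0$, and for $z\ne0$, the plant has the complex solution $U(t)=e^{st}$, $X(t)=(sI-\bar A)^{-1}B_0e^{s(t-D)}$, where $s=z-1$. Substitution shows that it satisfies (\ref{law}) when
\[
e^{zD}=Df_D(z),\qquad f_D(z)=\frac{z+(1+2z)/D}{2(z+1)^2}.
\]
As $D\to\infty$, $f_D$ converges uniformly near $z=\mathrm i$, and $f_D(\mathrm i)\to1/4$. So on a small closed disc about $\mathrm i$, the principal logarithm of $f_D$ is continuous and bounded, uniformly for large $D$. For such $D$, the map
\[
z\mapsto\frac{\ln D+\log f_D(z)+2\pi\mathrm i\lfloor D/2\pi\rfloor}{D}
\]
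sends the disc into itself. By Brouwer's theorem it has a fixed point, which solves $e^{zD}=Df_D(z)$ and has real part $(\ln D+O(1))/D$. Thus (\ref{law}) achieves no rate above $1-(\ln D+O(1))/D$. The order of the loss in Theorem~\ref{th1} therefore cannot be reduced.

\emph{The converse needs a single input.} Take two inputs, $B_0=B_1=I$, and
\[
A_i=\begin{bmatrix}1&(-1)^i\\0&1\end{bmatrix}.
\]
With $\bar K=-kI$, the second coordinate is an exactly compensated scalar loop. It enters the first loop only as a decaying disturbance. So every rate below $k-1$ is achieved for every delay, although $S(t)=e^t$ and $\Lambda=1$. Theorems~\ref{th2}(b) and~\ref{th3}(b) do not extend as stated to several inputs.

\section{Conclusions and Discussion}\label{sec5}
For single-input switched plants with a controllable convex average, the open-loop response to the mode mismatch limits the decay rate of every causal controller. Under arbitrary switching, or when a controllable mode serves as the model, average predictor feedback with a sufficiently fast nominal gain comes within $O(\ln D/D)$ of any achievable rate in a bounded range. For long delays, measuring the mode or using nonlinear feedback can thus add little to the worst-case decay rate. Such designs may still improve transients, which we have not compared.

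Several questions remain. The constants $c$, $C$, and $N$ are not optimized, and Theorem~\ref{th1} yields stability only when $\gamma>c\ln D/D$. For a given moderate delay, Theorem~\ref{th2}(a) is the condition to check. When $\tau_d>0$ and the average system is not a mode, Theorems~\ref{th2} and~\ref{th3} hold, but we do not claim Theorem~\ref{th1}. The reason is that an average of Hurwitz matrices can be unstable, so $S$ need not control $\bar S$. When $\Lambda=0$, the achievable rates tend to zero as the delay grows, and we do not decide whether some positive rate exists for each delay. Finally, plants with several inputs call for a different necessary condition.

\end{document}
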